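# Tuning Frequency Bias with the Tail of the Loss: Exact Learning Curves for Wide ReLU Classifiers with Nonuniform Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic loss can change the order in which a wide network learns frequencies, but it cannot change the fully trained network. We show that in classification the loss sets a frequency cutoff for the final decision boundary and determines the exponent of the learning curve. We study 2-layer ReLU networks in the kernel regime, trained to convergence on $n$ nonuniform samples from $\mathbb S^{d-1}$, $d\ge4$. The labels are noiseless and the classes touch along a smooth boundary. If the loss decays like $\gamma^{-q}$ in the margin $\gamma$, with $0<q<1$, then the test error has exact order
$$n^{-\beta(q)},\qquad \beta(q)=\frac{d-1}{(d-1)+(1+q)(d-2)}.$$
With inverse-density sample weights, we prove this for every smooth boundary when $q$ is close to $1$, and for every $q$ when the boundary is linear. It also holds for every $q$ whenever the population minimizer is nondegenerate. The error of cross-entropy is at least of order $n^{-\beta(1)}$. Hence maximizing the margin is polynomially suboptimal on every smooth boundary.

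## 1 Introduction

Overparameterized neural networks (NNs) can fit their training data exactly and still predict well. A standard explanation is frequency bias: gradient descent fits low frequencies before high ones (Rahaman et al., 2019). In the regime of the Neural Tangent Kernel (NTK) (Jacot et al., 2018), this bias can be read from the spectrum of the kernel (Basri et al., 2019; 2020).

Yu, Yang and Townsend (2023) showed that the bias can be adjusted through the loss. They weight nonuniform samples by a quadrature rule and use Sobolev norms to speed up or slow down chosen frequencies. Their work leaves two questions. First, can tuning the loss change how well the fully trained NN generalizes? Their losses are positive definite quadratic forms in the residual, and in the kernel regime all such losses lead to the same interpolant. Second, what happens in classification? They write down the cross-entropy dynamics and leave its analysis open.

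In classification the loss does affect the limit. Cross-entropy leads to the maximum-margin classifier (Soudry et al., 2018), whatever the sample weights (Xu et al., 2021). Polynomially-tailed losses lead elsewhere (Nacson et al., 2019; Ji et al., 2020), to a form of distance-weighted discrimination (Marron et al., 2007; Wang and Zou, 2018). They can help under distribution shift (Wang et al., 2022), but their margin guarantees are worse (Ji et al., 2020; Shamir, 2021). Ji et al. (2020) asked what the two kinds of tail imply for sample complexity.

For the maximum-margin classifier with a Laplace-type kernel, Paccolat et al. (2021) predicted the test error $n^{-\beta(1)}$ from scaling arguments and experiments. Related scaling laws have been derived under source and capacity conditions (Cui et al., 2023) and for online softmax training (Kühn et al., 2026). To our knowledge, no earlier result shows that the tail of the loss changes the learning-curve exponent of a fully trained kernel classifier.

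The following heuristic explains our exponent. A boundary resolved up to frequency $L$ has about $L^{d-2}$ cells. In each cell, the sample closest to the boundary lies at distance $\delta\approx L^{d-2}/n$. Moving the boundary by $\delta$ in every cell costs $\delta^2L^{d-1}$ in the squared NTK norm, and it lowers the loss by $\delta^{1-q}$. Balancing the two gives $\delta=n^{-\beta(q)}$. A heavier tail gives less reward for following individual samples, so it lowers the cutoff $L$.

**Contributions.** We make three contributions.

(1) Theorem 1 gives matching upper and lower bounds on the test error, with no logarithmic factors, together with the frequency cutoff.

(2) Corollary 1 shows that on every smooth boundary some polynomial tail beats cross-entropy by a power of $n$, without regularization or early stopping. For linear boundaries and large $d$, the sample size needed for error $\epsilon$ falls from about $\epsilon^{-3}$ to about $\epsilon^{-2}$.

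(3) Theorem 3 constructs an unbiased positive quadrature rule on the training data. We use it as a dual certificate for the trained NN, and it is what makes the exponent sharp.

## 2 Preliminaries and notation

Let $d\ge4$. Let $g\in C^\infty(\mathbb S^{d-1})$ have a nonempty zero set $\Gamma$ on which $\nabla g\ne0$, and let the label be $y=\operatorname{sign}g$. Near $\Gamma$ we use coordinates $(u,z)\in\Gamma\times[-z_0,z_0]$, where $z$ is the signed distance. Without changing the labels, we take $g=z$ in this tube and $|g|\ge z_0$ outside it.

The samples $x_1,\dots,x_n$ are iid from a law $P$ with density $p$, and $y_i=y(x_i)$. They carry weights $c_i=\omega(x_i)/n$. The functions $p$ and $\omega$ are measurable and lie between positive constants. The choice $\omega=1$ is ordinary training, and $\omega=1/p$ is the weighting suggested by Yu et al. (2023). We write $d\nu=\omega p\,dx$ and $\operatorname{err}(f)=P(yf\le0)$.

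We use the NN of Yu et al. (2023),
$$\mathcal N(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\mathrm{ReLU}(w_r^\top x+b_r).$$
The signs $a_r=\pm1$ are fixed. Initially the $w_r$ are isotropic Gaussians and $b_r=0$. Neurons come in identical pairs with opposite signs, so that $\mathcal N=0$ at initialization. Up to a factor of $2$, the NTK is
$$K(x,x')=\frac{(1+x^\top x')(\pi-\arccos x^\top x')}{4\pi}.\tag{1}$$
Its eigenvalue at degree $j$ is positive and of order $j^{-d}$ (Basri et al., 2019; Bietti and Bach, 2021). Its reproducing kernel Hilbert space $\mathcal H$ is therefore $H^{d/2}(\mathbb S^{d-1})$, with an equivalent norm $\|\cdot\|$. We put $K_x=K(x,\cdot)$.

The constants $c,C$ and those in $\lesssim$ may depend on $d,q,g,p,\omega$, but never on $n$.

## 3 The limit of training with a polynomially-tailed loss

Let $\ell_q(\gamma)=\gamma^{-q}$ for $\gamma\ge1$, continued by its tangent line for $\gamma<1$. We train $(w_r,b_r)$ by gradient descent on $\sum_ic_i\ell_q(y_i\mathcal N(x_i))$. To describe the limit, put $\ell(\gamma)=\gamma^{-q}/q$ for $\gamma>0$ and $\ell(\gamma)=\infty$ otherwise, and define
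$$F_n(h)=\tfrac12\|h\|^2+\sum_ic_i\,\ell(y_ih(x_i)),\qquad F(h)=\mathbb EF_n(h)=\tfrac12\|h\|^2+\int\ell(yh)\,d\nu.\tag{2}$$
For $q<1$ we have $F(g)<\infty$. Let $\hat h$ and $h_*$ be the unique minimizers of $F_n$ and $F$ in $\mathcal H$.

**Proposition 1.** *Fix the sample and a sufficiently small step size. As $m\to\infty$, the NN after $t$ steps converges uniformly, in probability, to a function $f_t\in\mathcal H$. As $t\to\infty$, we have $f_t/\|f_t\|\to\hat h/\|\hat h\|$. With the cross-entropy loss $\log(1+e^{-\gamma})$, the limiting direction is that of*
$$\hat h_{\rm CE}=\arg\min\{\|h\|:\ y_ih(x_i)\ge1\text{ for all }i\}.$$

This proposition collects known facts. It shows that the error of a sufficiently wide and sufficiently trained NN lies between $P(y\hat h<0)$ and $P(y\hat h\le0)$, up to any prescribed tolerance. We bound the first quantity from below and the second from above. The norm term in (2) is implicit, since the algorithm has no regularizer.

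## 4 Frequency bias and test error with a tuned loss

### 4.1 The exact learning curve

Define
$$\delta_n=n^{-\beta(q)},\qquad L_n=\delta_n^{-(1+q)/(d-1)},\qquad\text{so that}\quad\delta_n=L_n^{d-2}/n.$$
A perfect classifier vanishes on $\Gamma$, so we call $v=\hat h|_\Gamma$ the boundary residual. Let $v_{>L}$ be its projection onto the Laplace eigenfunctions of $\Gamma$ with eigenvalue above $L^2$.

**Theorem 1.** *Let $d\ge4$ and $0<q<1$. Suppose that one of the following holds:*

*(a) $\omega p$ is Lipschitz and $q\ge1-1/(12d^3)$;*

*(b) $\Gamma$ is a great sphere and $\omega p$ is invariant under reflection in $\Gamma$;*

*(c) $|h_*|\ge c|g|$ for some $c>0$.*

*Then for all $L>0$,*
$$\mathbb E\operatorname{err}(\hat h)\lesssim\delta_n,\qquad\mathbb E\|v_{>L}\|_{L^2(\Gamma)}^2\lesssim\delta_n^2\,(L_n/L)^{d-1}.\tag{3}$$
*Moreover, for each $\vartheta>0$ there is $c_\vartheta>0$ such that, for large $n$ and with probability at least $1-\vartheta$,*
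$$P(y\hat h<0)\ge c_\vartheta\delta_n,\qquad\|v\|_{L^2(\Gamma)}\ge c_\vartheta\delta_n.\tag{4}$$

All proofs are in the supplementary material. With $\omega=1/p$, the conditions on $\omega p$ in (a) and (b) hold for every admissible density. By (3) and (4), nearly all of the boundary residual lies at frequencies $O(L_n)$. Lowering $q$ lowers this cutoff and the test error together.

The exponent $\beta(q)$ equals $\sigma/(\sigma+d-2)$ with $\sigma=(d-1)/(1+q)$. This is the classical exponent for estimating a boundary of smoothness $\sigma$ (Mammen and Tsybakov, 1995). In this sense the tail tunes the smoothness that the NN exploits, from $(d-1)/2$ to $d-1$, while the architecture stays fixed.

### 4.2 Comparison with cross-entropy

The exponent in the next theorem is the one predicted by Paccolat et al. (2021). We need only the lower bound, which follows from the same lemmas as (4).

**Theorem 2.** *For each $\vartheta>0$ there is $c_\vartheta>0$ such that, for large $n$ and with probability at least $1-\vartheta$,*
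$$P(y\hat h_{\rm CE}<0)\ge c_\vartheta\,n^{-\beta(1)},\qquad\beta(1)=\frac{d-1}{3d-5}.$$

Since $\beta$ is strictly decreasing, Theorems 1(a) and 2 give the following.

**Corollary 1.** *Let $\Gamma$ be any smooth boundary. Take $\omega=1/p$, or take $\omega=1$ if $p$ is Lipschitz. There are $q\in(0,1)$ and $\kappa>0$, depending only on $d$, such that $n^\kappa\operatorname{err}(\hat h)/\operatorname{err}(\hat h_{\rm CE})\to0$ in probability.*

In case (b), every exponent between $(d-1)/(3d-5)$ and $(d-1)/(2d-3)$ is attained. For $d=4$ this is the interval $(3/7,3/5)$. As $d\to\infty$ it tends to $(1/3,1/2)$.

### 4.3 A quadrature rule near the boundary

The main step toward Theorem 1 is to bound $\mathbb E\min F_n$ from below. By duality, this amounts to approximating a measure concentrated near $\Gamma$ by positive weights on the samples. Monte Carlo weights have too much variance. The next rule gains a factor equal to the thickness of the band.

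**Theorem 3.** *Let $0<\rho<z_0$, let $A\subset\{|g|\le\rho\}$ be measurable, and let $N\ge1$ be an integer. There are sample-dependent weights $W_i\ge0$ with $\mathbb E[W_i\mid x_i]=\mathbf 1_A(x_i)$ and $\operatorname{Var}(W_i\mid x_i)\le1/N$, such that*
$$\mathbb E\Big\|\frac1n\sum_iW_iK_{x_i}-\int_AK_x\,dP\Big\|^2\lesssim\frac{\rho P(A)}n+\frac{N\rho^{3-d}}{n^2}.$$

This rule implies that only $O(n\delta_n)$ samples have margin below $\delta_n$. A leave-one-out argument, related to the span bound of Vapnik and Chapelle (2000), shows that the remaining leave-one-out errors are well separated. Counting them gives (3).

## 5 Discussion

Polynomial tails are usually judged by their margins, which can be poor. When the classes touch, that criterion points the wrong way. Maximizing the margin makes the boundary follow the nearest samples, and a heavier tail suppresses these oscillations.

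Our results have limits. We let $m\to\infty$ before $t\to\infty$ and do not quantify the width or the training time. The dimension is fixed, and the constants depend on it. For a general boundary the unconditional range of $q$ is narrow, so the gain in Corollary 1 is a small power. We do not know how far condition (c) can be weakened for smaller $q$. We report no experiments.

# Supplementary Material

Appendix A collects facts about the kernel. Appendices B and C prove Proposition 1 and Theorem 3. Appendix D studies the population problem. Appendices E and F prove the upper and lower bounds.

## A Preliminaries and notation

Put $k=d-1\ge3$, $\delta=\delta_n$ and $\rho=1/L_n=\delta^{(1+q)/k}$, and take $n$ large. Then
$$n\delta=\rho^{1-k},\qquad\rho=n\delta^{q+2},\qquad\delta^2\rho^{-k}=\delta^{1-q},\qquad\rho\ge\delta^{2/3}.\tag{5}$$
For $q<1$ we also have $\rho\delta^{-2/3}\to\infty$. We use five standard facts.

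**(A1)** By (1), $|f(x)|\le\|f\|$ and $\|K_x-K_{x'}\|^2\lesssim|x-x'|$. Hence $|f(x)-f(x')|^2\lesssim|x-x'|\,\|f\|^2$.

**(A2)** Put $S_f(u)=1+\|f(u,\cdot)\|_{C^{1,1/2}[-z_0,z_0]}$. Since $\mathcal H\subset H^2$, we have $\|S_f\|_{L^2(\Gamma)}\lesssim1+\|f\|$.

**(A3)** Restriction maps $\mathcal H$ boundedly onto $H^{k/2}(\Gamma)$. Smooth functions are dense in its kernel $\mathcal H_0$.

**(A4)** A *bump* on a ball is a rescaled smooth cutoff, with values in $[0,1]$, that equals $1$ on the concentric half ball. A signed sum of bumps on $M$ disjoint balls with radii in $[r/2,r]$ has squared norm $\lesssim M/r$. This follows by interpolating between $L^2$ and $H^d$.

**(A5)** Let $(\sigma,j)$ be $(d/2,k)$ on the sphere or $(k/2,k-1)$ on $\Gamma$. On a coordinate ball $B$ of radius $r$, each $f\in H^\sigma$ has a polynomial $\Pi$ of degree less than $\sigma$ with
$$r^{-1/2}\|f-\Pi\|_{L^\infty(B)}+[f-\Pi]_{C^{1/2}(B)}+r^{(1-j)/2}\|\nabla(f-\Pi)\|_{L^2(B)}\lesssim|f|_B.$$
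Here $|f|_B$ is the $H^\sigma(B)$ seminorm (Dupont and Scott, 1980). Over balls of bounded overlap, $\sum_B|f|_B^2\lesssim\|f\|_{H^\sigma}^2$.

The next lemma uses the $L^p$ theory of pseudodifferential operators (Taylor, 1981).

**Lemma 1.** *(i) For each smooth vector field $X$, we have $|\langle h,Xh\rangle|\le C_X\|h\|^2$ for smooth $h$.*

*(ii) The orthogonal projection $E$ onto $\mathcal H_0^\perp$ satisfies*
$$\|Ef\|_{L^1(\mathbb S^{d-1})}+\sup_{|z|\le z_0}\|Ef(\cdot,z)\|_{L^1(\Gamma)}\lesssim\|f\|_{L^{4/3}(\Gamma)}.$$

*Proof.* Near the diagonal, $K$ is a smooth function minus the geodesic distance times a smooth positive function. Near the antidiagonal, it is $\operatorname{dist}(-x,x')^3$ times a smooth function. As an integral operator, therefore, $K=\mathcal A+\iota\mathcal B$. Here $\iota$ is the antipodal map, $\mathcal A$ is pseudodifferential of order $-d$ with positive principal symbol, and $\mathcal B$ has order $-d-2$.

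(i) We have $K^{-1}=\mathcal A'+\mathcal R$, where $\mathcal A'$ is a self-adjoint parametrix of $\mathcal A$ and $\mathcal R$ loses only $d-2$ derivatives. The operator $X^*\mathcal A'+\mathcal A'X$ has order $d$, because $X^*=-X-\operatorname{div}X$. Thus both parts of $\langle h,Xh\rangle=\langle K^{-1}h,Xh\rangle_{L^2}$ are $O(\|h\|^2)$.

(ii) Write $W^t=W^{t,4/3}$. For a distribution $\lambda$ on $\Gamma$, let $\lambda_\Gamma$ be the corresponding distribution on the sphere, and set $T_z\lambda=(K\lambda_\Gamma)(\cdot,z)$.

Let $\mathsf a(u,z,\xi,\zeta)$ be the symbol of $\mathcal A$. Its contribution to $T_z$ has symbol $(2\pi)^{-1}\int e^{iz\zeta}\mathsf a\,d\zeta$. This symbol has order $-k$ uniformly in $z$, and its principal part is positive at $z=0$. For integers $t\le0$, $\lambda\in W^t(\Gamma)$ gives $\lambda_\Gamma\in W^{t-1}$. So the contribution of $\iota\mathcal B$ maps $W^t(\Gamma)$ to $W^{t+k+1}(\Gamma)$, uniformly in $z$.

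It follows that $T_z:W^{-k}\to W^0$ is uniformly bounded and that $T_0$ is Fredholm of index zero. If $T_0\lambda=0$, elliptic regularity, applied one derivative at a time, gives $\lambda\in W^0$. Then $\|K\lambda_\Gamma\|^2=\int_\Gamma\lambda\,T_0\lambda=0$, so $\lambda=0$. Hence $T_0$ is invertible.

By (A3), $Ef=K\lambda_\Gamma$ for some $\lambda\in H^{-k/2}(\Gamma)\subset W^{-k}(\Gamma)$, and $T_0\lambda=f|_\Gamma$. Thus $\|\lambda\|_{W^{-k}}\lesssim\|f\|_{L^{4/3}(\Gamma)}$. Both estimates follow, the first because $K$ maps $W^{-d}$ to $W^0$. ∎

## B The limit of training

*Proof of Proposition 1.* Fix $t$. The derivative of the loss is bounded, so each $(w_r,b_r)$ moves by $O(m^{-1/2})$ in $t$ steps. A neuron can change its activation at $x$ only if $|w_r(0)^\top x|=O(m^{-1/2})$.

By the uniform law of large numbers for intersections of two half-spaces, the fraction of such neurons is $o(1)$ and the empirical tangent kernel is $2K+o(1)$, uniformly in $x$. Each neuron contributes $O(1/m)$ to one step. Induction on $t$ gives uniform convergence to
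$$f_{t+1}=f_t-2\eta\sum_ic_i\,\ell_q'(y_if_t(x_i))\,y_iK_{x_i},\qquad f_0=0,$$
where $\eta$ is the step size.

This is gradient descent for a linear classifier in the span of the $K_{x_i}$. The data are separable because $g\in\mathcal H$. For separable data and small steps, Wang et al. (2022), building on Ji et al. (2020), prove that the direction converges to the unit vector with positive margins that minimizes $\sum_ic_i(y_ih(x_i))^{-q}$. By homogeneity this vector is $\hat h/\|\hat h\|$. For cross-entropy the limit is the maximum-margin direction (Soudry et al., 2018; Xu et al., 2021). ∎

## C The quadrature rule

We combine spacing weights (Yakowitz et al., 1978) with an ordering along a space-filling path (compare He and Owen, 2016). Closing the path into a circle makes the rule exactly unbiased.

*Proof of Theorem 3.* If $N>n/4$, take $W_i=\mathbf 1_A(x_i)$. Now suppose $N\le n/4$.

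Partition the band into $O(\rho^{1-k})$ cells of diameter $O(\rho)$. By traversing a spanning tree of neighboring cells on each component, order them so that the distances between successive centers sum to $O(\rho^{2-k})$. Since $P$ has no atoms, we may identify $(\mathbb S^{d-1},P)$ with $\mathbb R/\mathbb Z$, up to null sets, so that the intersections of $A$ with the cells become consecutive arcs in this order. Write $\mathsf f(t)=\mathbf 1_A(x)K_x$ when $x$ corresponds to $t$.

The samples become iid uniform points $t_i$. Let $N\Delta_i$ be the length of the arc from $t_i$ to its $N$th successor, and set $W_i=n\Delta_i\mathbf 1_A(x_i)$. The variable $N\Delta_i$ is independent of $t_i$ and has the $\mathrm{Beta}(N,n-N)$ law. This gives the conditional mean and variance of $W_i$. It also shows that $Z=\sum_i\Delta_i\mathsf f(t_i)$ has mean $\int_AK_x\,dP$.

Let $Z^{(i)}$ be the same sum computed without $t_i$. Deleting $t_i$ distributes the weight $\Delta_i$ among its $N$ predecessors and changes no other weight. Let $J$ be the arc from the $N$th predecessor to $t_i$. Then
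$$\|Z-Z^{(i)}\|^2\le\Delta_i^2\sup_{t\in J}\|\mathsf f(t)-\mathsf f(t_i)\|^2.$$
Given the positions of the other points relative to $t_i$, the point $t_i$ is uniform. So each junction between cells, and each end of the arc $A$, lies in $J$ with probability $|J|$. By (A1), the supremum has conditional mean $\lesssim\rho P(A)+|J|\rho^{2-k}$.

Beta moments give $\mathbb E\Delta_i^2\lesssim n^{-2}$ and $\mathbb E\Delta_i^2|J|\lesssim Nn^{-3}$. The Efron–Stein inequality $\mathbb E\|Z-\mathbb EZ\|^2\le\sum_i\mathbb E\|Z-Z^{(i)}\|^2$ finishes the proof. ∎

## D The population problem

Set $\tau(x)=\delta$ where $|g|\le\rho$, and $\tau(x)=\delta^{q/6}\rho$ elsewhere. By (5), $\delta\le\tau\le\rho$. Let $\ell_\tau$ equal $\ell$ on $[\tau,\infty)$ and its tangent line below $\tau$, so that $0\le\ell_\tau\le\ell$.

Let $F_\tau$ be $F$ with $\ell_\tau$ in place of $\ell$. Denote its minimizer by $h_\tau$ and its minimum by $J_\tau$. Then $J_\tau\le F(g)$, so $\|h_\tau\|\lesssim1$.

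Conditions (a)–(c) enter the proof only through the following proposition.

**Proposition 2.** *Under (a), (b) or (c), for each large $n$ there is a deterministic $\tilde h\in\mathcal H_0$ with*
$$y\tilde h\ge\delta^{1/3}|g|,\qquad\int\max(|\tilde h|,\delta)^{-q-1}d\nu\lesssim\delta^{-q},\qquad F(\tilde h)\le J_\tau+C\delta^{1-q}.\tag{6}$$

### D.1 Proof under (c)

Take $\tilde h=h_*$. It is continuous and $yh_*>0$ almost everywhere, so it vanishes on $\Gamma$. Condition (c) gives the first two claims in (6), and also $F(h_*)-F_\tau(h_*)\lesssim\delta^{1-q}$. It remains to show that $J_\tau\ge F_\tau(h_*)-C\delta^{1-q}$.

Put $a_*=|h_*|^{-q-1}$ and $a_0=\max(|h_*|,\tau)^{-q-1}$. These differ only where $|z|\lesssim\delta$. By (c), we may differentiate $F$ at $h_*$ in any smooth direction $f\in\mathcal H_0$. This gives
$$\langle h_*,f\rangle=\int a_*yf\,d\nu.$$
The identity extends to all of $\mathcal H_0$, because $|f|\le|z|S_f$ in the tube.

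Let $D=h_\tau-h_*$, $v_\tau=h_\tau|_\Gamma$ and $S=S_{h_\tau}$. Since $h_*\perp ED$ and $D-ED\in\mathcal H_0$,
$$J_\tau-F_\tau(h_*)=\tfrac12\|D\|^2+\int R\,d\nu+\int(a_*-a_0)\,y\,(D-ED)\,d\nu-\int a_0\,y\,ED\,d\nu,$$
where $R=\ell_\tau(yh_\tau)-\ell_\tau(yh_*)+a_0yD\ge0$. The third term is $O(\delta^{1-q})$ by (A2). The fourth is $O(\delta^{-q}\|v_\tau\|_{4/3})$ by Lemma 1(ii).

Choose $C_0$ so that $|h_*|\ge2\delta$ for $|z|\ge C_0\delta$. On $C_0\delta\le|z|\le\rho$ we then have $R\ge\frac12\delta^{-q-1}(yh_\tau)_-$. On the side of $\Gamma$ where $yv_\tau<0$, we have $(yh_\tau)_-\ge|v_\tau|/2$ for $|z|\le|v_\tau|/(2S)$. Therefore
$$\int R\,d\nu\ge c\delta^{-q-1}Q-C\delta^{-q}\|v_\tau\|_1,\qquad Q=\int_\Gamma\min(v_\tau^2/S,\ \rho|v_\tau|).$$
Split $\Gamma$ according to which term attains the minimum. Hölder's inequality, with $\|S\|_2+\|v_\tau\|_\infty\lesssim1$, gives $\|v_\tau\|_{4/3}\lesssim Q^{1/2}+(Q/\rho)^{3/4}$. Hence
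$$J_\tau-F_\tau(h_*)\ge-C\delta^{1-q}+\delta^{-q}\big[cQ/\delta-CQ^{1/2}-C(Q/\rho)^{3/4}\big].$$
By Young's inequality the bracket is at least $-C\delta-C(\delta/\rho)^3$. By (5) this is at least $-C\delta$. ∎

### D.2 Proof under (b)

We show that (c) holds. Write $y=\operatorname{sign}(e^\top x)$ with $|e|=1$, and let $\bar x$ be the reflection of $x$. By uniqueness, $h_\tau$ is odd under reflection. Its optimality condition is therefore
$$h_\tau(x)=\int_{e^\top x'>0}\max(h_\tau,\tau)^{-q-1}(x')\,[K(x,x')-K(x,\bar x')]\,d\nu(x').$$
The first factor is bounded below, since $h_\tau$ is bounded.

As a function of $t=x^\top x'$, the kernel satisfies $K'(t)\gtrsim\sqrt{1+t}$. For $x,x'$ in the upper hemisphere, we have $x^\top x'-x^\top\bar x'=2(e^\top x)(e^\top x')$ and $\sqrt{1+t}\gtrsim e^\top x'$. So the bracket is $\gtrsim(e^\top x)(e^\top x')^2$. It follows that $yh_\tau\ge c|e^\top x|$, uniformly in $n$.

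As $n\to\infty$, $\tau\to0$ uniformly. By lower semicontinuity and monotone convergence, every weak limit point of $h_\tau$ minimizes $F$. Thus $h_\tau\to h_*$ pointwise, and (c) follows. ∎

### D.3 Proof under (a)

Put $\varepsilon=\delta^{1-q}$, $\zeta=\varepsilon^{2k+4}$ and $b=\varepsilon^2\zeta$. The assumption on $q$ gives
$$b\ge\delta^{1/(3k^2)}\ge\rho,\qquad\varepsilon\gg\delta^{q/6}\ge\delta^{1/3},\qquad(\varepsilon\zeta)^{-2}\le\delta^{-q}.\tag{7}$$
We smooth $h_\tau$ along $\Gamma$, increase its slope, and remove its trace.

*Step 1: smoothing.* Choose finitely many smooth vector fields on $\Gamma$ that span every tangent space. Extend them as $\chi(z)X_j(u)$, where $\chi$ is a cutoff in the tube that equals $1$ for $|z|\le z_0/2$. Let $\Phi_t$ be the time-one flow of $\sum_jt_j\chi X_j$. It preserves $g$, $y$ and $\tau$.

Lemma 1(i), Gronwall's inequality and the Lipschitz bound on $\omega p$ give $F_\tau(h_\tau\circ\Phi_t)\le(1+C|t|)J_\tau$ for $|t|\le1$. Let $h_1$ be the average of $h_\tau\circ\Phi_t$ against a standard mollifier on $|t|\le\varepsilon$. By convexity,
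$$F_\tau(h_1)\le J_\tau+C\varepsilon.\tag{8}$$
The map $t\mapsto\Phi_t(u)$ is a submersion near $0$. So for $|z|\le z_0/2$ the averaging acts in $u$ alone. Its kernel is supported in $|u-u'|\lesssim\varepsilon$ and has $j$th derivatives $O(\varepsilon^{1-k-j})$. With $v_1=h_1|_\Gamma$, facts (A1) and (A2) give
$$\sup_u\|h_1(u,\cdot)\|_{C^{1,1/2}[-z_0/2,z_0/2]}\le\varepsilon^{-k},\qquad\|v_1\|_{C^{2d}}\lesssim\varepsilon^{-2d}.\tag{9}$$

*Step 2: correcting the sign.* Since $\ell_\tau(\gamma)\ge\gamma_-/\rho$, we have $\int(yh_1)_-\,d\nu\lesssim\rho\le\delta^{1/k}$. If $yh_1=-r<0$ at some point, then by (A1) this integral is $\gtrsim r^{2k+1}$. By (7), therefore, $yh_1\ge-b$ everywhere, and so $|v_1|\le b$. Interpolation with (9) gives
$$\|\chi v_1\|\lesssim\|v_1\|_{C^d}\lesssim b^{1/2}\varepsilon^{-d}=\varepsilon^2.$$
Define
$$h_2=h_1+2\varepsilon g,\qquad\tilde h=h_2-\chi v_1,\qquad s(u)=\partial_zh_2(u,0).$$
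By (9), $\partial_zh_1$ stays within $\varepsilon^2$ of $\partial_zh_1(u,0)$ for $|z|\le\zeta$. Also $h_1(u,\zeta)-h_1(u,0)\ge-2b$, so $\partial_zh_1(u,0)\ge-3\varepsilon^2$. Consequently $s\ge\varepsilon$, and
$$s/2\le\partial_z\tilde h\le2s\quad\text{for }|z|\le\zeta,\qquad y\tilde h\ge\max(yh_1,\varepsilon|g|)\quad\text{for }|g|\ge\zeta.\tag{10}$$
This proves the first claim in (6). We also have $\|\tilde h\|^2\le\|h_1\|^2+C\varepsilon$.

*Step 3: the slope is rarely small.* By convexity and (8), the derivative of $F_\tau$ at $h_2$ in the direction $g$ is at least $(F_\tau(h_2)-F_\tau(h_1))/(2\varepsilon)\ge-C$. Hence
$$\int\max(yh_2,\tau)^{-q-1}|g|\,d\nu\lesssim1.\tag{11}$$
Let $\lambda\ge\varepsilon$ be small, and suppose that $s(u)\le\lambda$ and $S_{h_2}(u)\le1/\lambda$. For $\lambda^4\le z\le2\lambda^4$, we have
$$|h_2|\le b+\lambda z+z^{3/2}/\lambda\lesssim\lambda^5,\qquad\tau\le b\le\lambda^5.$$
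Such a normal line contributes $\gtrsim\lambda^{3-5q}$ to (11). Together with (A2), this gives $|\{s\le\lambda\}|\lesssim\lambda^{5q-3}+\lambda^2$. Since $q>4/5$ and $s\ge\varepsilon$,
$$\int_\Gamma s^{-1}\lesssim1.\tag{12}$$
By (10), the integral in (6) is $\lesssim\delta^{-q}\int_\Gamma s^{-1}+(\varepsilon\zeta)^{-2}$. Now (7) and (12) prove the second claim.

*Step 4: comparing losses.* By (7) and (10), $|\tilde h|\ge\tau$ where $|g|>\rho$. Integrating over $\{|\tilde h|\le\delta\}$ along normal lines gives
$$F(\tilde h)-F_\tau(\tilde h)\lesssim\delta^{1-q}\int_\Gamma s^{-1}.$$
Where $|g|\ge\zeta$, the truncated loss of $\tilde h$ is at most that of $h_1$. Where $|z|\le\zeta$, the truncated loss of $h_2$ is at most that of $h_1$. So it remains to compare $\tilde h$ with $h_2=\tilde h+v_1$ on each segment $|z|\le\zeta$.

Suppose $v_1(u)\ge0$; the other case is symmetric. Passing from $h_2$ to $\tilde h$ raises the loss on $z>0$ by at most
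$$Cv_1\int_0^\zeta\max(\tilde h,\delta)^{-q-1}dz\le Cv_1\delta^{-q}/s.$$
On $z<0$ it lowers the loss by at least
$$c\delta^{-q-1}\int_{-\rho}^0(v_1-|\tilde h|)_+\,dz\ge c\delta^{-q-1}v_1\min(v_1/s,\rho).$$
If $v_1/s\le\rho$, the net increase is at most $C\delta^{1-q}/s$. Otherwise it is negative, because $\rho/\delta\ge\delta^{-1/3}\gg1/s$. Integrating over $\Gamma$ and using (8) and (12) proves the third claim. ∎

## E The upper bounds

Write $\gamma_i=y_i\hat h(x_i)>0$, $\tilde\gamma_i=y_i\tilde h(x_i)$ and $\alpha_i=c_i\gamma_i^{-q-1}$. Let $a=\max(yh_\tau,\tau)^{-q-1}$. The optimality conditions are
$$\hat h=\sum_i\alpha_iy_iK_{x_i},\qquad h_\tau=\int a\,y\,K_x\,d\nu.\tag{13}$$
Put $\Lambda=2+2/q$ and $I=\{i:\tilde\gamma_i\ge\Lambda\gamma_i\}$.

**Lemma 2.** *We have $\int a\,d\nu\lesssim\delta^{-q}$, $\|\tilde h-h_\tau\|^2\lesssim\delta^{1-q}$, and*
$$\mathbb E\Big[\|\hat h-\tilde h\|^2+\sum_{i\in I}\alpha_i\tilde\gamma_i\Big]\lesssim\delta^{1-q}.\tag{14}$$

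*Proof.* Let $\theta=q/(1+q)$ and $\phi(a)=\inf_\gamma[\ell(\gamma)+a\gamma]=(1+1/q)a^\theta$. Since $\ell_\tau(yh_\tau)=\phi(a)-ayh_\tau$, equation (13) gives $J_\tau=\int\phi(a)\,d\nu-\frac12\|h_\tau\|^2$. Hence
$$F(\tilde h)-J_\tau=\tfrac12\|\tilde h-h_\tau\|^2+\int\big[\ell(|\tilde h|)+a|\tilde h|-\phi(a)\big]\,d\nu.$$
The bracket is nonnegative. It is at least $a\delta$ where $|\tilde h|\ge\Lambda\max(yh_\tau,\tau)$. Elsewhere $a\lesssim\max(|\tilde h|,\delta)^{-q-1}$. The first two claims now follow from (6).

The same computation for the sample gives
$$F_n(\tilde h)-F_n(\hat h)\ge\tfrac12\|\hat h-\tilde h\|^2+\tfrac12\sum_{i\in I}\alpha_i\tilde\gamma_i.$$
By (6), it therefore suffices to show that $\mathbb EF_n(\hat h)\ge J_\tau-C\delta^{1-q}$.

Take any $W_i\ge0$ with $\mathbb E[W_i\mid x_i]=1$, and let $Z=\sum_ic_ia(x_i)W_iy_iK_{x_i}$. Then $\mathbb EZ=h_\tau$. The definition of $\phi$ gives
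$$F_n(\hat h)\ge\sum_ic_i\,\phi(a(x_i)W_i)-\tfrac12\|Z\|^2.$$
For $W\ge0$ we have $W^\theta\ge1+\theta(W-1)-(W-1)^2$. Thus
$$\mathbb EF_n(\hat h)\ge J_\tau-\mathbb E\sum_ic_i\,\phi(a(x_i))\operatorname{Var}(W_i\mid x_i)-\tfrac12\mathbb E\|Z-h_\tau\|^2.\tag{15}$$

Where $|g|>\rho$, take $W_i=1$. We have $\int a|g|\,d\nu=\langle h_\tau,g\rangle\lesssim1$. So this part of $Z$ has variance at most a constant times
$$n^{-1}(\delta^{q/6}\rho)^{-q-1}\rho^{-1}=\delta^{\,q+2-q(q+1)/6-(q+3)(q+1)/k}\le\delta^{1-q}.$$
The last step uses $k\ge3$ and $q\le1$.

Treat each of the two halves of the band $|g|\le\rho$ as follows. Expand $a\omega=\sum_j2^j\mathbf 1_{A_j}$ in binary, and put $t_j=2^j\delta^{q+1}$. Only indices with $t_j\lesssim1$ occur, and $2^jP(A_j)\le\int a\,d\nu\lesssim\delta^{-q}$. Apply Theorem 3 to $A_j$ with $N_j=\lceil1/t_j\rceil$ to obtain weights $W_i^{(j)}$. Define $W_i$ by
$$(a\omega)(x_i)\,W_i=\sum_j2^jW_i^{(j)}.$$
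By (5), the $j$th part of $Z$ has variance
$$\lesssim4^j\big(\rho P(A_j)/n+N_j\rho^{2-k}/n^2\big)\lesssim t_j\delta^{1-q}.$$
Summing square roots gives $\mathbb E\|Z-h_\tau\|^2\lesssim\delta^{1-q}$.

Given $x_i$, the weight $W_i$ is a convex combination of the $W_i^{(j)}$. On $A_j$ we have $\phi(a)/(a\omega)\lesssim\delta\,t_j^{-1/(1+q)}$. So the middle term in (15) is
$$\lesssim\sum_j2^jP(A_j)\,\delta\,t_j^{-1/(1+q)}N_j^{-1}\lesssim\delta^{1-q}\sum_jt_j^\theta\lesssim\delta^{1-q}.\qquad∎$$

Let $h^{-i}$ minimize $F_n$ with its $i$th loss term removed. Call $i$ a *mistake* if $y_ih^{-i}(x_i)\le0$.

**Lemma 3.** *There are $c,\eta_0>0$ with the following property. If $i$ is a mistake, $j\ne i$, $y_j=y_i$, and $\gamma_j$ is within a factor $1+\eta_0$ of $\gamma_i$, then $|x_i-x_j|\ge cn\gamma_i^{q+2}$.*

*Proof.* Let $\gamma_l'>0$ and $\alpha_l'$ be the margins and multipliers of $h^{-i}$. Put $D=\hat h-h^{-i}$ and $t=y_iD(x_i)\ge\gamma_i$. Subtracting the optimality conditions and pairing with $D$ gives
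$$\|D\|^2+\sum_{l\ne i}(\alpha_l'-\alpha_l)(\gamma_l-\gamma_l')=\alpha_it.\tag{16}$$
Every summand is nonnegative. By (A1), $|D(x_i)-D(x_j)|^2\lesssim|x_i-x_j|\,\alpha_it$.

Suppose $|x_i-x_j|<cn\gamma_i^{q+2}$, with $c$ small in terms of $\eta_0<1/2$. Then $\gamma_j-\gamma_j'\ge(1-\eta_0)t$. This gives $\gamma_j'\le2\eta_0\gamma_i$, and so $\alpha_j'\gtrsim\eta_0^{-q-1}\alpha_i$. On the other hand, (16) gives $\alpha_j'\le\alpha_j+2\alpha_i\lesssim\alpha_i$. For small $\eta_0$ this is a contradiction. ∎

*Proof of (3).* Since $\tilde h$ vanishes on $\Gamma$, (A3) and (14) give $\mathbb E\|v\|_{H^{k/2}}^2\lesssim\delta^{1-q}=\delta^2L_n^k$. This proves the second bound in (3).

For the first bound we count mistakes. Put $r_i=n\gamma_i^{q+2}=\rho(\gamma_i/\delta)^{q+2}$. There are three kinds of indices.

*Indices with $\gamma_i\le\delta$.* Those outside $I$ have $\tilde\gamma_i\le\Lambda\delta$. By (6), their expected number is $\lesssim n\delta$. Those in $I$ have $\alpha_i\tilde\gamma_i\gtrsim\delta^{-q}/n$. By (14), their expected number is also $\lesssim n\delta$.

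*Indices with $\gamma_i>\delta$ and $|g(x_i)|>r_i$.* By (6), and since $\rho\delta^{-2/3}\to\infty$,
$$\tilde\gamma_i\ge\delta^{1/3}r_i\ge\Lambda\delta(\gamma_i/\delta)^{q+2}.$$
So $i\in I$ and $\alpha_i\tilde\gamma_i\gtrsim\delta^{-q}/n$. Their expected number is again $\lesssim n\delta$.

*Mistakes with $\gamma_i>\delta$ and $|g(x_i)|\le r_i$.* Group these by label and by the integer $j\ge0$ with $\gamma_i/\delta\in((1+\eta_0)^j,(1+\eta_0)^{j+1}]$. Let $r=\rho(1+\eta_0)^{j(q+2)}$. By Lemma 3, each group is $cr$-separated. It lies within $Cr$ of $\Gamma$, so it has $\lesssim1+r^{1-k}$ members. There are $O(\log(2+\|\hat h\|/\delta))$ nonempty groups, and $\mathbb E\|\hat h\|^2\le2F(g)$. The expected total is $\lesssim\rho^{1-k}+\log n\lesssim n\delta$.

Multiplying all the $c_i$ by a constant only rescales the minimizer. By exchangeability, the expected error with $n-1$ samples is therefore the expected number of mistakes divided by $n$. This is $\lesssim\delta$. ∎

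## F The lower bounds

In Lemmas 4 and 5 we allow $q=1$ in the definitions of $\delta$ and $\rho$.

**Lemma 4.** *Let $u_i\in\Gamma$ be $\rho/2$-separated, and let $f\in\mathcal H$.*

*(i) If $x_i=(u_i,z_i)$ with $|z_i|\le\zeta\le\delta$, then $\sum_i|f(x_i)-f(u_i)|^2\lesssim(\zeta^2n\delta+\zeta)\|f\|^2$.*

*(ii) Let $A\ge1$. Suppose that $\|f\|\le A$, that $\|f\|_{H^{k/2}(\Gamma)}^2\le A\delta^2\rho^{-k}$, and that $|f(u_i)|\ge\delta/A$ for at least $n\delta/A$ indices. Then $\|f\|_{L^2(\Gamma)}\ge c_A\delta$ and $P(yf<0)\ge c_A\delta$.*

*Proof.* (i) Apply (A5) on the ball $B_i$ of radius $\rho$ around $u_i$ in the sphere. By equivalence of norms on polynomials,
$$\sup_{B_i}|\nabla\Pi|^2\lesssim\rho^{-k}\|\nabla f\|_{L^2(B_i)}^2+\rho^{-1}|f|_{B_i}^2.$$
Hence $|f(x_i)-f(u_i)|^2\lesssim\zeta^2\rho^{-k}\|\nabla f\|_{L^2(B_i)}^2+\zeta|f|_{B_i}^2$. Now sum over $i$. The trace theorem for $\nabla f\in H^1$ gives $\int_{|z|\le C\rho}|\nabla f|^2\lesssim\rho\|f\|^2$, and $\rho^{1-k}=n\delta$.

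(ii) For at least half of the given indices, the seminorm of $f|_\Gamma$ on the ball of radius $\rho/4$ around $u_i$ is $\lesssim A\delta\rho^{-1/2}$. By (A5), on a concentric ball of radius $c_A\rho$, the function $f|_\Gamma$ is within $\delta/(8A)$ of a polynomial.

A polynomial of bounded degree exceeds half its maximum modulus on a fixed fraction of a ball. So $|f|\ge\delta/(4A)$ on a subset of $\Gamma$ of measure at least $c_A$. By (A2), $S_f\le C_A$ on half of this subset. On each corresponding normal line, $f$ keeps its sign for $|z|\le c_A\delta$, so it misclassifies one side. ∎

Fix $M\asymp n\delta$ disjoint geodesic balls of radius $\rho$ centered on $\Gamma$. Let $T\supset\{|g|\le\delta\}$ be a deterministic set with $P(T)\lesssim\delta$, and let $0<\epsilon<1$. Call a sample *marked* if it lies in the concentric half of one of these balls, has $|z|\le\epsilon\delta$, and is the only sample in the intersection of that ball with $T$. The projections $u_i$ of the marked samples onto $\Gamma$ are $\rho/2$-separated.

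**Lemma 5.** *With probability tending to $1$, at least $c\epsilon n\delta$ samples are marked, where $c$ does not depend on $\epsilon$.*

*Proof.* At least half of the balls $B$ have $P(B\cap T)\lesssim1/n$. Each of these contains a marked sample with probability $\gtrsim n\epsilon\delta\rho^{k-1}=\epsilon$. Deleting a sample changes the count by at most one, and only if that sample lies in $T$. By Efron–Stein the variance is $\lesssim n\delta$. Chebyshev's inequality completes the proof. ∎

*Proof of (4).* Take $T=\{|g|\le\delta\}\cup\{|\tilde h|\le\delta\}$, which has $P(T)\lesssim\delta$ by (6). Let $\psi$ be the sum, over marked $i$, of $y_i$ times the bump on the ball containing $x_i$. By (A4), $\|\psi\|\lesssim\rho^{-k/2}$. Pairing (13) with $\psi$ gives
$$\sum_{i\text{ marked}}\alpha_i\le\|\hat h-h_\tau\|\,\|\psi\|+\int a\,d\nu+\sum_{x_j\notin T}\alpha_j.$$
If $x_j\notin T$, then $\tilde\gamma_j>\delta$. So $\alpha_j\le\alpha_j\tilde\gamma_j/\delta$ when $j\in I$, and $\alpha_j\lesssim n^{-1}\max(\tilde\gamma_j,\delta)^{-q-1}$ otherwise. By (5), (6) and Lemma 2, the right-hand side has mean $\lesssim\delta^{-q}$. Since $\tilde h\in\mathcal H_0$ is deterministic and bounded in norm, (A2) also gives $\mathbb E\sum_{i\text{ marked}}\tilde\gamma_i\lesssim n\epsilon^2\delta^2$.

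Put $D=\hat h-\tilde h$. By Markov's inequality, with probability at least $1-\vartheta$, the conclusion of Lemma 5 holds and
$$\sum_{\rm marked}\alpha_i\le C_\vartheta\delta^{-q},\qquad\sum_{\rm marked}\tilde\gamma_i\le C_\vartheta n\epsilon^2\delta^2,\qquad\|D\|^2\le C_\vartheta\delta^{1-q}.$$
Here $C_\vartheta$ does not depend on $\epsilon$. On this event, at least half of the marked samples satisfy both
$$\gamma_i\ge c_\vartheta\,\epsilon^{1/(1+q)}\delta\qquad\text{and}\qquad\tilde\gamma_i\le C_\vartheta'\,\epsilon\delta.$$
Since $q>0$, we may fix $\epsilon$ so small that $|D(x_i)|\ge2\epsilon\delta$ for these samples.

By Lemma 4(i) and (5),
$$\sum_{\rm marked}|D(x_i)-D(u_i)|^2\lesssim C_\vartheta\,n\delta^3\big(\delta^{1-q}+\delta/\rho\big)=o(n\delta^3).$$
Thus $|\hat h(u_i)|=|D(u_i)|\ge\epsilon\delta$ for at least a third of the marked samples. Moreover $\|\hat h\|\lesssim1$, and $\|v\|_{H^{k/2}}^2\lesssim\|D\|^2\le C_\vartheta\delta^2\rho^{-k}$. Lemma 4(ii) gives (4). This completes the proof of Theorem 1. ∎

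*Proof of Theorem 2.* Define $\delta$ and $\rho$ with $q=1$, so that $\delta^2\rho^{-k}=1$. Let $f=\delta\hat h_{\rm CE}$. This is the function of least norm with all margins at least $\delta$.

We first bound $\|f\|$. For each sample with $|g(x_i)|\le\delta$, let $r_i$ be the smaller of $\rho$ and half the distance to the nearest other such sample. Let $\psi_i$ be the bump on $B(x_i,r_i)$. These bumps have disjoint supports, so $2g+\delta\sum_iy_i\psi_i$ has all margins at least $\delta$. The expected number of $i$ with $r_i\le2^{-j}\rho$ is $\lesssim n\delta\,2^{-j(k-1)}$. By (A4) and $k\ge3$,
$$\mathbb E\|f\|\lesssim1+\delta\sum_{j\ge0}\big(n\delta\,2^{-j(k-2)}/\rho\big)^{1/2}\lesssim1.$$

Now take $T=\{|g|\le\delta\}$. With probability at least $1-\vartheta$, the conclusion of Lemma 5 holds and $\|f\|\le C_\vartheta$. By Lemma 4(i), the average of $|f(x_i)-f(u_i)|^2$ over the marked samples is $\lesssim C_\vartheta^2(\epsilon\delta^2+1/n)$. Since $\beta(1)<1/2$, we have $1/n=o(\delta^2)$.

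Each sample has $|f(x_i)|\ge\delta$. So for a small fixed $\epsilon$, at least half of the marked samples have $|f(u_i)|\ge\delta/2$. Fact (A3) and Lemma 4(ii) finish the proof. ∎
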